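\documentclass[]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}

\title{Random permutations as preconditioners\\ for block Wiedemann over small fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackbox algorithms for rank and determinant need a preconditioner that leaves the matrix with few invariant factors. Over small fields this has been obtained from a field extension or from sparse multipliers of superlinear size. We prove that for a nonsingular matrix it is enough to shuffle the rows. Over any field, an $n\times n$ nonsingular matrix with its rows in uniformly random order has more than $k$ nontrivial invariant factors with probability at most $n^3 2^{-k}$. The resulting bound of order $\log n$ is best possible for permutations. For singular matrices, one random permutation and $O(n)$ additions give a bound of the same order on the column space. Consequently, over any fixed finite field and for any fixed $\epsilon>0$, a Monte Carlo algorithm finds the rank $r$ with $(1+\epsilon)r+O(\log n)$ matrix-vector products and $O(n(r+\log n))$ further operations. The determinant has the same bounds with $n$ in place of $r$.
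\end{abstract}

\section{Introduction}

The block Wiedemann algorithm \citep{Wie86,Cop94} learns about an $n\times n$ matrix $A$ through a projected sequence $(UV,UAV,UA^2V,\ldots)$. If $V$ has $b$ columns, the sequence carries at most $b$ invariant factors of $A$. The rank and the determinant depend on all of the invariant factors. To compute them one first multiplies $A$ by a random preconditioner, chosen so that few nontrivial invariant factors remain. The preconditioner is applied at every step, so it should be cheap.

Over a large field, diagonal matrices serve this purpose \citep{CEKSTV02}. Over $\F_2$ the only nonsingular diagonal matrix is the identity. The known remedies are to work in an extension field of degree about $\log n$, or to use sparse multipliers with on the order of $n\log n$ entries or more \citep{Wie86,Ebe04,Ebe16}. \citet{HJS16} determined exactly how likely a block projection is to preserve the minimal polynomial, and found that a modest block size makes up for a small field. They left the corresponding question about preconditioners open, and suggested that block algorithms might remove the need for large fields there as well. This paper shows that they do.

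Let $\nu(M)$ denote the number of nontrivial invariant factors of $M$, and let $\Pi$ be a uniformly random permutation matrix. Our main result, theorem \ref{thm:main}, implies that for every field and every nonsingular $n\times n$ matrix $A$,
\[
\Prob(\nu(\Pi A)>k)\le n^3\,2^{-k}.
\]
This preconditioner uses no arithmetic and preserves sparsity exactly. When $A=I$, $\nu(\Pi A)$ is the number of cycles of a random permutation, about $\ln n$. Thus no nonsingular matrix is worse than the identity by more than a constant factor. For singular $A$ the theorem bounds the number of Jordan blocks of each nonzero eigenvalue. A permutation alone cannot control the eigenvalue zero, but a permutation placed between a fixed linear time encoder and its transpose can (theorem \ref{thm:linear}).

Two observations drive the proof. First, for a given eigenvalue $\lambda$, the permutation can be revealed in an adaptive order such that, when $m$ rows remain, the next row of $\lambda I-\Pi A$ depends on the earlier ones with probability at most $2/m$. Second, this estimate remains valid after conditioning on a first dependency. There are exponentially many candidates for $\lambda$, too many for a plain union bound, but the conditioning lets us charge each candidate only for the probability that it is an eigenvalue at all. Those probabilities sum to at most $n$.

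Over a fixed finite field we obtain Monte Carlo algorithms for rank, determinant and linear systems that avoid the logarithmic overhead of the remedies above (theorem \ref{thm:alg}). For the rank, the leading term in the number of matrix-vector products is within a factor $1+\epsilon$ of optimal. For a matrix with $O(n)$ nonzero entries the total is $O(n^2)$ field operations.

Section \ref{sec:defs} fixes notation. Section \ref{sec:nonzero} treats nonzero eigenvalues and ends with examples showing the limits of the main theorem. Section \ref{sec:singular} adds the eigenvalue zero. Section \ref{sec:alg} derives the algorithms, gives numerical block sizes, and compares with previous work. Section \ref{sec:conclusion} lists some remaining questions.

\section{Definitions and invariant factors}\label{sec:defs}

Let $\F$ be a field with algebraic closure $\bar\F$. For a square matrix $M$ over $\F$ and $\lambda\in\bar\F$, let $g_\lambda(M)$ be the nullity of $\lambda I-M$. This is the number of Jordan blocks of $M$ with eigenvalue $\lambda$. Invariant factors do not change under field extension, so $\nu(M)=\max_\lambda g_\lambda(M)$. We also write
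\[
\nu^*(M)=\max_{\lambda\ne0}g_\lambda(M),
\]
so that $\nu(M)=\max(\nu^*(M),g_0(M))$. The following fact is standard.

\begin{lem}\label{lem:swap}
Let $G_1\in\F^{r\times n}$, $G_2\in\F^{n\times r}$ and $\lambda\ne0$. Then $g_\lambda(G_1G_2)=g_\lambda(G_2G_1)$.
\end{lem}
\begin{proof}
Multiplication by $G_2$ maps the $\lambda$-eigenspace of $G_1G_2$ injectively into that of $G_2G_1$. Multiplication by $G_1$ does the same in the other direction.
\end{proof}

Let $A\in\F^{n\times n}$ have rank $r$, and fix a factorization $A=XY$ with $X\in\F^{n\times r}$ and $Y\in\F^{r\times n}$. For a preconditioner $P\in\F^{n\times n}$, which we allow to be singular, define
\[
M_P=YPX\in\F^{r\times r}.
\]
Since $APX=XM_P$, this is the matrix of $AP$ acting on the column space of $A$. It is used only in the analysis. When $A$ is nonsingular, $M_P$ is similar to $AP$ and to $PA$. In all cases
\begin{equation}\label{eq:seq}
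U(AP)^iAV=(UX)\,M_P^i\,(YV),\qquad i\ge0.
\end{equation}
Thus a blackbox for $A$ gives access to projections of a matrix whose order is exactly $r$. The task of the preconditioner is to make $\nu(M_P)$ small. Rectangular matrices may be made square by padding with zeros.

The matrix $\Pi$ of a permutation $\pi$ has its ones in the positions $(i,\pi(i))$. Random permutations and random matrices are always uniformly distributed and independent of one another, and $k$ always denotes a nonnegative integer.

\section{Probability Computation, Nonzero Eigenvalues}\label{sec:nonzero}

Row $i$ of $\lambda I-\Pi A$ is $\lambda$ times the $i$-th unit vector, minus row $\pi(i)$ of $A$. For $\lambda\ne0$ we are therefore matching an independent family of vectors at random with an arbitrary family, and taking differences. Subsection \ref{sec:single} bounds the rank deficiency of such differences, and subsection \ref{sec:all} applies the bound to all $\lambda$ at once.

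\subsection{Probability for a Single Eigenvalue}\label{sec:single}

Let $e_1,\ldots,e_n$ be linearly independent vectors in a vector space over any field, and let $a_1,\ldots,a_n$ be arbitrary vectors in the same space. For a random permutation $\pi$ put
\[
D=n-\dim\operatorname{span}\{e_i-a_{\pi(i)}:1\le i\le n\}.
\]

We reveal the pairs $(i,\pi(i))$ one at a time. At a given stage, let $\mathcal I$ and $\mathcal J$ be the sets of indices of the unmatched $e_i$ and $a_j$, and let $m=|\mathcal I|=|\mathcal J|\ge1$. Let $Z$ be the span of the differences $e_i-a_j$ of the revealed pairs $(i,j)$. A bar denotes the class of a vector modulo $Z$. The next pair is found by the following rules, with ties broken by taking least indices.

\begin{enumerate}
\item If $\bar e_{i_0}=\bar a_j$ for some $i_0\in\mathcal I$ and $j\in\mathcal J$, choose such a $j$ and reveal $i=\pi^{-1}(j)$.
\item Otherwise, choose $i\in\mathcal I$ such that the classes $\bar e_{i'}$, $i'\in\mathcal I\setminus\{i\}$, are linearly independent, and reveal $j=\pi(i)$.
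\end{enumerate}

Call the step \emph{wasted} if the new difference $e_i-a_j$ already lies in $Z$. Every other step raises $\dim Z$ by one, so $D$ is exactly the number of wasted steps.

\begin{lem}\label{lem:step}
At every stage the following hold.
\begin{enumerate}
\item[(a)] The family $(\bar e_i)_{i\in\mathcal I}$ has rank at least $m-1$. In particular, the index required by rule 2 exists.
\item[(b)] Given the pairs revealed so far, the next step is wasted with probability at most $2/m$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) holds initially. Assuming it at one stage, we show that the rank after the step is at least $m-2$. The step deletes $\bar e_i$ from the family and passes to the quotient by $\bar e_i-\bar a_j$. There are three cases.

Under rule 2, the $m-1$ classes left after the deletion are independent. Passing to the quotient by one vector lowers their rank by at most one.

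Under rule 1 with a wasted step, $Z$ is unchanged, and the deletion lowers the rank by at most one.

Under rule 1 with a step that is not wasted, we have $\bar e_i\ne\bar a_j=\bar e_{i_0}$, so $i\ne i_0$. The quotient is by $\bar e_i-\bar e_{i_0}$, and it lowers the rank of the whole family by at most one. In that quotient $e_i$ and $e_{i_0}$ have the same class. Since $i_0$ stays unmatched, deleting $\bar e_i$ does not lower the rank further.

For part (b), note that each choice is determined by the pairs already revealed. Hence the permutations that produce a given history are exactly those containing its pairs, and the rest of $\pi$ is a uniformly random bijection from $\mathcal I$ to $\mathcal J$. A step is wasted if and only if $\bar e_i=\bar a_j$. Under rule 2 this is impossible. Under rule 1 the index $i$ is uniform in $\mathcal I$. At most two of the $\bar e_i$ can equal $\bar a_j$, since three equal members would leave the family with rank at most $m-2$.
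\end{proof}

The factor $\Prob(D>0)$ in the next lemma is what will allow us to sum over eigenvalues.

\begin{lem}\label{lem:tail}
With $e_i$, $a_j$ and $D$ as above,
\[
\Prob(D>k)\le n^2\,2^{-k}\,\Prob(D>0).
\]
\end{lem}
\begin{proof}
Fix a history that leaves $m\ge0$ indices unmatched on each side, and let $D'$ be the number of wasted steps after it. By lemma \ref{lem:step}(b) and induction on $m$,
\[
\E\bigl(2^{D'}\mid\text{history}\bigr)\le\prod_{j=1}^m\Bigl(1+\frac2j\Bigr)\le\prod_{j=1}^m\Bigl(1+\frac1j\Bigr)^2=(m+1)^2 .
\]
The event $D>0$ is the disjoint union of the histories that end with their first wasted step. For each of these, $m\le n-1$ and $D=1+D'$. By Markov's inequality the conditional probability of $D'\ge k$ is at most $n^22^{-k}$. Summing over these histories gives the result.
\end{proof}

\subsection{Passage to All Nonzero Eigenvalues}\label{sec:all}

\begin{thm}\label{thm:main}
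Let $\F$ be any field, let $A\in\F^{n\times n}$ have rank $r$, and let $\Pi$ be a random permutation matrix. Then
\[
\Prob(\nu^*(\Pi A)>k)\le r\,n^2\,2^{-k}.
\]
In particular, if $A$ is nonsingular, then $\Pi A$ has more than $k$ nontrivial invariant factors with probability at most $n^32^{-k}$.
\end{thm}
\begin{proof}
Fix a nonzero $\lambda\in\bar\F$. Apply lemma \ref{lem:tail} over $\bar\F$, with $e_i$ the rows of $\lambda I$ and $a_j$ the rows of $A$. Then $D=g_\lambda(\Pi A)$, so
\begin{equation}\label{eq:single}
\Prob(g_\lambda(\Pi A)>k)\le n^22^{-k}\,\Prob(g_\lambda(\Pi A)>0).
\end{equation}
Let $\Lambda$ be the set of all nonzero eigenvalues of the $n!$ matrices $\Pi A$. It is finite and depends only on $A$. The sum $\sum_{\lambda\in\Lambda}\Prob(g_\lambda(\Pi A)>0)$ is the expected number of distinct nonzero eigenvalues of $\Pi A$, which is at most $r$. Summing \eqref{eq:single} over $\Lambda$ proves the theorem.
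\end{proof}

If the permutation matrix is added to $A$, the eigenvalue zero is no exception.

\begin{cor}\label{cor:add}
For any field $\F$ and any $A\in\F^{n\times n}$, $\Prob(\nu(A+\Pi)>k)\le n^32^{-k}$.
\end{cor}
\begin{proof}
For every $\lambda\in\bar\F$, $g_\lambda(A+\Pi)$ is the nullity of $I-\Pi^{-1}(\lambda I-A)$. Apply lemma \ref{lem:tail} to the random permutation $\pi^{-1}$, the rows of $I$ and the rows of $\lambda I-A$. Then sum over all possible eigenvalues as before.
\end{proof}

\subsection{Examples}\label{sec:examples}

Let $A=I$. Each cycle of $\pi$ contributes one companion block to $\Pi$, and each such block has the eigenvalue 1. Hence $\nu(\Pi)$ is the number of cycles, whose mean is $1+1/2+\cdots+1/n$. In the other direction, theorem \ref{thm:main} bounds the mean of $\nu(\Pi A)$ by $\sum_{k\ge0}\min(1,n^32^{-k})$ for nonsingular $A$. So, over every field,
\[
\ln n\ \le\max_{A\text{ nonsingular}}\E\,\nu(\Pi A)\ \le\ 3\log_2n+2 .
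\]
The lower bound holds for every other distribution on permutations too, as one sees by averaging over permutation matrices $A$.

Let $\F=\F_2$ and $\lambda=1$. A vector with $j$ ones is fixed by $\Pi A$ with probability $0$ or $1/\binom nj$. Therefore $\E\,2^{g_1(\Pi A)}\le n+1$, with equality for $A=I$. This count uses the fact that the eigenvectors have only two possible entries. The other eigenvalues lie in fields with up to $2^n$ elements, which is why an argument independent of the field is needed even for binary matrices.

Finally, let $n$ be even and $A=I_{n/2}\oplus0_{n/2}$. Then $M_\Pi$ is similar to the leading block of order $n/2$ of $\Pi$. Its nullity is the number of $i\le n/2$ with $\pi(i)>n/2$, which has mean $n/4$. So a singular matrix can need more than a permutation.

\section{Probability Bounds: Matrix of Unknown Rank}\label{sec:singular}

It remains to control $g_0(M_P)$. Because theorem \ref{thm:main} holds for every matrix, it can be combined with other preconditioners that deal only with this one eigenvalue. We give a version with small constants first, and then a version of linear cost.

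\subsection{A Toeplitz Matrix and a Permutation}

\begin{cor}\label{cor:toeplitz}
Let $A\in\F_q^{n\times n}$ have rank $r$, let $T$ be a random $n\times n$ Toeplitz matrix over $\F_q$, and let $P=\Pi T$. Then
\[
\Prob(\nu(M_P)>k)\le rn^22^{-k}+q^{-k}.
\]
\end{cor}
\begin{proof}
By lemma \ref{lem:swap}, $\nu^*(M_P)=\nu^*(\Pi TA)$. Theorem \ref{thm:main}, applied to $TA$ for each $T$, gives the first term.

For a fixed vector $w\ne0$ the linear map $T\mapsto Tw$ is onto $\F_q^n$, so $Tw$ is uniform. Hence, for $0\ne v\in\F_q^r$, the vector $M_Pv=Y\Pi TXv$ is uniform in $\F_q^r$. The expected size of the kernel of $M_P$ is then $1+(q^r-1)q^{-r}<2$. By Markov's inequality, $\Prob(g_0(M_P)>k)\le2q^{-k-1}\le q^{-k}$.
\end{proof}

\subsection{A Preconditioner of Linear Cost}

We use an error correcting code that can be encoded with $O(n)$ additions. The construction is the recursion of \citet{Spi96}. We include the proof to show that one integer matrix works over all fields. Write $\wt(v)$ for the number of nonzero entries of $v$.

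The ingredient is the following case of the expander construction of \citet{CRVW02}. There are constants $d\ge2$, $\gamma>0$ and $m_0\ge1$ such that, for each power of two $m>m_0$, one can construct in time $m\log^{O(1)}m$ a bipartite graph with these properties. It has $m$ left vertices, each of degree $d$, and $m/2$ right vertices, and every set $S$ of at most $\gamma m$ left vertices has at least $3d|S|/4$ neighbors.

\begin{lem}\label{lem:code}
There is a constant $\alpha>0$ such that for every $n$ there is an $N\times n$ integer matrix $C$, with $32n/\alpha^2\le N=O(n)$, having the following properties over every field. If $v\ne0$ then $\wt(Cv)\ge\alpha N$. Both $C$ and $C^T$ can be applied to a vector with $O(n)$ additions.
\end{lem}
\begin{proof}
Let $B_m$ be the $(m/2)\times m$ adjacency matrix of the graph above. A set $S$ of at most $\gamma m$ left vertices sends $d|S|$ edges to at least $3d|S|/4$ neighbors. So at least $d|S|/2\ge|S|$ neighbors receive exactly one of these edges. It follows, over every field, that $\wt(B_mv)\ge\wt(v)$ whenever $\wt(v)\le\gamma m$.

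Decrease $\gamma$ so that $\gamma m_0<1$. For powers of two $m$, define a $4m\times m$ matrix $C_m$ by $C_mv=(v,v,v,v)$ if $m\le m_0$, and otherwise by
\[
C_mv=(v,\ z,\ B_{2m}z),\qquad z=C_{m/2}B_mv .
\]
We claim that $\wt(C_mv)>\gamma m$ for $v\ne0$. This is clear if $m\le m_0$ or $\wt(v)>\gamma m$. Otherwise $B_mv\ne0$, so $\wt(z)>\gamma m/2$ by induction. Now either $\wt(z)>\gamma m$ or $\wt(B_{2m}z)\ge\wt(z)$, and the claim follows in both cases. Each level of the recursion costs $O(m)$ additions, for $C_m$ and for its transpose, so the total is $O(m)$.

Put $\alpha=\gamma/4$ and let $m$ be the least power of two with $m\ge n$. To form $C$, keep $n$ columns of $C_m$ and stack $\lceil8/\alpha^2\rceil$ copies of the result.
\end{proof}

Our preconditioner is $P=C^T\Pi C$, where $\Pi$ is a random permutation matrix of order $N$. The idea of placing a random map between an encoder and a transposed encoder comes from the linear size hash functions of \citet{IKOS08} and \citet{DI14}. Here the random map is a single permutation, and it handles the zero and nonzero eigenvalues together.

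\begin{lem}\label{lem:zero}
For $A\in\F^{n\times n}$ and $P=C^T\Pi C$, we have $\Prob(g_0(M_P)>k)\le N^22^{-k}+\exp(-n)$.
\end{lem}
\begin{proof}
Let $r=\rank A$. Let $u_1,\ldots,u_N\in\F^r$ be the columns of $YC^T$, and let $w_1^T,\ldots,w_N^T$ be the rows of $CX$. Then
\[
M_P=\sum_{i=1}^Nu_iw_{\pi(i)}^T .
\]
For $0\ne y\in\F^r$, both $CY^Ty$ and $CXy$ have weight at least $\alpha N$. Hence at least $\alpha N$ of the $u_i$, and at least $\alpha N$ of the $w_j$, lie outside any given proper subspace of $\F^r$.

Reveal terms of the sum one at a time, and let $M'$ be the sum of those revealed. Stop when $M'$ is nonsingular or when $\lceil\alpha N/2\rceil$ terms have been revealed. Before each step, fewer than $\alpha N/2$ indices have been used on each side. So we can choose the least unused $i$ with $u_i$ outside the column space of $M'$, and reveal $j=\pi(i)$. By the choice of $i$,
\[
\ker(M'+u_iw_j^T)=\ker M'\cap\ker w_j^T .
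\]
Thus the rank never falls, and it rises if $w_j^T$ is outside the row space of $M'$. Given the past, this has probability at least $\alpha/2$. The probability of stopping with $M'$ singular is therefore at most the probability of fewer than $r$ successes in $\lceil\alpha N/2\rceil$ independent trials with success probability $\alpha/2$. The mean number of successes is $\mu\ge\alpha^2N/4\ge8n$. Since $r\le\mu/2$, the Chernoff bound gives probability at most $\exp(-\mu/8)\le\exp(-n)$.

Now condition on a history that stops with $M'$ nonsingular. Then $M_P=M'+G_1\Pi'G_2$, where $G_1$ and $G_2$ are fixed matrices made of the unused $u_i$ and $w_j^T$, and $\Pi'$ is a random permutation matrix of order at most $N$. By lemma \ref{lem:swap},
\[
g_0(M_P)=g_{-1}\bigl(M'^{-1}G_1\Pi'G_2\bigr)=g_{-1}\bigl(\Pi'\,G_2M'^{-1}G_1\bigr).
\]
By \eqref{eq:single} with $\lambda=-1$, this exceeds $k$ with probability at most $N^22^{-k}$.
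\end{proof}

\begin{thm}\label{thm:linear}
Let $\F$ be any field and let $A\in\F^{n\times n}$ have any rank. The preconditioner $P=C^T\Pi C$ can be applied with $O(n)$ additions and no multiplications, and
\[
\Prob(\nu(M_P)>k)\le N^32^{-k},\qquad\text{where }N=O(n).
\]
\end{thm}
\begin{proof}
The cost is given by lemma \ref{lem:code}. Let $r=\rank A$. We may assume $k<r$, since $\nu(M_P)\le r$, and then $\exp(-n)\le2^{-k}$. By lemma \ref{lem:swap}, $\nu^*(M_P)=\nu^*(\Pi\,CAC^T)$. Theorem \ref{thm:main} and lemma \ref{lem:zero} bound the probability by $(rN^2+N^2+1)2^{-k}$, and $r+2\le N$.
\end{proof}

\section{Application: Rank, Determinant and Linear Systems}\label{sec:alg}

From here on $\F=\F_q$ and $n\ge2$. We count products $v\mapsto Av$ and further operations in $\F_q$. Products by $A^T$ are not used. Building the graphs for $C$, drawing the random data and preparing index tables take $n\log^{O(1)}n$ steps. This is done once, without reference to $A$, and is not included in the operation counts.

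\subsection{Projections of a Matrix with Few Invariant Factors}

The three lemmas of this subsection use known techniques. They are proved here in the form that we need.

Fix $P$ and write $M=M_P$. For positive integers $b$ and $h$, let $U\in\F_q^{hb\times n}$ and $V\in\F_q^{n\times b}$ be random. Taking $h>1$ reduces the number of products, as in \citet{Cop94} and \citet{Kal95}. Put
\[
S_i=U(AP)^iAV,\qquad H_t=(S_{i+j})_{0\le i<t,\ 0\le j<ht}.
\]
The block Hankel matrix $H_t$ is square of order $\ell=hbt$. The matrices $U'=UX$ and $V'=YV$ are uniform and independent. By \eqref{eq:seq}, $H_t=L_tK_t$, where $L_t$ has block rows $U'M^i$ for $i<t$, and $K_t$ has block columns $M^jV'$ for $j<ht$. So $\rank H_t\le r$, with equality exactly when $L_t$ is injective and $K_t$ is onto $\F_q^r$.

For estimates of the following kind see \citet{Vil97}, \citet{BGL03} and \citet{Ebe14}.

\begin{lem}\label{lem:hankel}
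Suppose $\nu(M)\le k$ and $b\ge k+s+1$, where $s\ge1$.
\begin{enumerate}
\item If $\ell\ge r+s$, then $\Prob(\rank H_t\ne r)\le6q^{-s}$.
\item For every $t$, $\Prob(\rank H_t\le\min(r,\ell)-s)\le9q^{-s}$.
\end{enumerate}
\end{lem}
\begin{proof}
If the minimal polynomial of a vector $v\ne0$ with respect to $M$ has degree $d$, then
\[
\Prob(L_tv=0)=q^{-hb\min(d,t)}\le q^{-bd}+q^{-\ell}.
\]
There are $q^d$ monic polynomials $f$ of degree $d$, and $\dim\ker f(M)\le kd$ for each. So there are at most $q^{(k+1)d}$ such vectors. For a fixed subspace $W$, the expected number of nonzero vectors in $W\cap\ker L_t$ is therefore at most
\begin{equation}\label{eq:count}
\sum_{d\ge1}q^{-sd}+q^{\dim W-\ell}\le2q^{-s}+q^{\dim W-\ell}.
\end{equation}
The same argument for $M^T$ gives the same bound for $\ker K_t^T$. Part 1 follows by taking $W=\F_q^r$ in both bounds.

For part 2 let $\rho=\min(r,\ell)$. The bound for $K_t^T$ gives $\E\,q^{r-\rank K_t}\le2+q^{r-\ell}\le3q^{r-\rho}$. Given $V$, apply \eqref{eq:count} to the column space of $K_t$, whose dimension is at most $\ell$. This gives $\E(q^{\rank K_t-\rank H_t}\mid V)\le3$. Hence $\E\,q^{\rho-\rank H_t}\le9$, and Markov's inequality applies.
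\end{proof}

Multiplying by a dense $U$ in the usual way would cost a logarithmic factor. The table method of \citet{ADKF70}, in the form given by \citet{LZ09}, avoids this when $q$ is fixed.

\begin{lem}\label{lem:table}
A fixed matrix over $\F_q$ with $n$ columns and $O(\log n)$ rows can be applied to a vector with $O(n\log q)$ operations.
\end{lem}
\begin{proof}
For $q>n$ the usual product suffices. Otherwise split the rows into $O(\log q)$ groups of at most $\lfloor\log_qn\rfloor$ rows. Consider a group of $m$ rows. Adding together the entries of the vector whose columns agree on these rows takes at most $n$ additions. What remains is a product by the $m\times q^m$ matrix that has every vector of $\F_q^m$ as a column. With $O(q^m)$ operations we compute its last entry and merge the columns that differ only in the last row, which reduces $m$ by one. The group therefore costs $O(n+q^m)=O(n)$.
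\end{proof}

Computations with $H_t$ use order bases \citep{BL94,GJV03}, in the following form. Suppose we are given a polynomial matrix $G$ with at most $m$ rows and columns, an order $\sigma$, and a degree bound at most $\sigma$ for each entry of an unknown polynomial vector $v$. Then $\sigma(m+\log\sigma)^{O(1)}$ field operations suffice, over any field, to compute $\F[x]$-independent vectors $v_l$ and positive integers $\delta_l$ with the following property. The vectors $x^jv_l$, $0\le j<\delta_l$, form an $\F$-basis of the solutions of $Gv\equiv0\bmod x^\sigma$ within the degree bounds.

\begin{lem}\label{lem:pade}
Given $S_i$ for $i<(h+1)t$, each of the following takes $t(hb+\log t)^{O(1)}$ operations:
\begin{enumerate}
\item computing $\rank H_t$;
\item solving a linear system with matrix $H_t$, or finding that it is inconsistent;
\item computing $\det M$, provided that $M$ is nonsingular and $\rank H_t=r$.
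\end{enumerate}
\end{lem}
\begin{proof}
Let $\tau=ht$ and $S(x)=\sum_iS_ix^i$. For a vector $y$ with blocks $y_0,\ldots,y_{\tau-1}$, put $p=\sum_jy_jx^{\tau-1-j}$. Then $H_ty$ has blocks $w_0,\ldots,w_{t-1}$ if and only if
\[
Sp-f\equiv x^{\tau-1}\sum_iw_ix^i\pmod{x^{\tau-1+t}}
\]
for a vector $f$ of degree less than $\tau-1$, which is determined by $p$. With right side zero, an order basis gives the nullity of $H_t$. This is part 1. For part 2, multiply the right side by an unknown constant and look for a basis vector in which that constant is nonzero.

For part 3, let $x$ act on $\F_q^r$ as $M^{-1}$, and define the $\F_q[x]$-linear map $\phi(p)=\sum_jM^{-j}V'p_j$ for $p=\sum_jp_jx^j\in\F_q[x]^b$. Since $K_t$ is onto, $\phi$ is onto already on vectors of degree less than $\tau$. So for each unit vector $e$, $\ker\phi$ contains a vector equal to $x^\tau e$ plus lower terms. Division by these vectors shows that $\ker\phi$ is generated by its elements of degree at most $\tau$.

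Now solve $Sp\equiv f\bmod x^{\tau+t}$ with $\deg p\le\tau$ and $\deg f<\tau$. For $i\ge0$, the coefficient of $x^{\tau+i}$ in $Sp$ is $U'M^{\tau+i}\phi(p)$. Since $L_t$ is injective, $p$ occurs in a solution exactly when $\phi(p)=0$, and then $f=Sp$. Hence the $p$-parts of the $v_l$ generate $\ker\phi$ and are $\F_q[x]$-independent. They form a $b\times b$ presentation matrix of the module $\F_q^r$, so their determinant is a nonzero constant times $\det(xI-M^{-1})$. Compute it by the division free method of \citet{Ber84}. Its leading coefficient divided by its constant coefficient is $(-1)^r\det M$.
\end{proof}

\subsection{The Algorithms}

\begin{thm}\label{thm:alg}
Fix $\epsilon>0$ and $c>0$. Let $A\in\F_q^{n\times n}$ be given by a blackbox and have unknown rank $r$. There are Monte Carlo algorithms, failing with probability at most $n^{-c}$, for the following tasks.
\begin{enumerate}
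\item Compute $r$ and, for a given $w\in\F_q^n$, return a uniformly random solution of $Av=w$ or report that there is none. The cost is $(1+\epsilon)r+O(\log n)$ products by $A$ and $O(n(r+\log n)\log q)$ further operations.
\item Compute $\det A$. The cost is $(1+\epsilon)n+O(\log n)$ products by $A$ and $O(n^2\log q)$ further operations. The only preconditioner is a permutation, and a nonzero answer is always correct.
\end{enumerate}
The implied constants depend only on $\epsilon$ and $c$.
\end{thm}
\begin{proof}
Choose an integer $h$ with $(1+1/h)^3\le1+\epsilon$, and put
\[
k=\lceil\log_2(2N^3n^c)\rceil,\qquad s=\lceil\log_2(36n^{c+1})\rceil,\qquad b=\max(h,k+s+1).
\]
Then $b=\Theta(\log n)$.

\emph{Rank.} Take $P=C^T\Pi C$. Start with $t=1$ and compute $\rank H_t$. If $\rank H_t\le\ell-2s$, stop and output $\rank H_t$. Otherwise replace $t$ by $\lceil(1+1/h)t\rceil$, extend the sequence $S_i$, and repeat.

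Since $\rank H_t\le r$, the loop stops at the latest when $\ell\ge r+2s$. So the final order always satisfies
\begin{equation}\label{eq:length}
\ell\le(1+1/h)(r+2s)+hb,
\end{equation}
and the values of $t$ that can be tried form a fixed set of at most $2n$ elements.

By theorem \ref{thm:linear}, $\nu(M)\le k$ except with probability $n^{-c}/2$. Given this, lemma \ref{lem:hankel} shows that, except with probability $18n2^{-s}\le n^{-c}/2$, the following hold for all those values of $t$. If $\ell<r+s$, then $\rank H_t>\min(r,\ell)-s>\ell-2s$, so the loop continues. If $\ell\ge r+s$, then $\rank H_t=r$. Thus the output is $r$.

\emph{Linear system.} Suppose $\rank H_t=r$ for the final $t$. Choose a random $z\in\F_q^n$ and put $w'=w-Az$. Solve $H_ty=(U(AP)^iw')_{i<t}$, and compute
\[
v'=\sum_{j<ht}(PA)^jVy_j
\]
by Horner's rule. Output $v'+z$ if $Av'=w'$. If this check fails, or if there is no $y$, report that the system has no solution.

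If $w$ is outside the column space of $A$, the report is made and is correct. Otherwise $w'=X\xi$ for some $\xi\in\F_q^r$, and the Hankel system reads $L_tK_ty=L_t\xi$. It is solvable because $K_t$ is onto, and $K_ty=\xi$ because $L_t$ is injective. So $Av'=XK_ty=w'$. The vector $v'$ depends on $z$ only through $Az$, and given $Az$ the vector $z$ is uniform in a coset of $\ker A$. Hence $v'+z$ is uniform among the solutions.

\emph{Cost.} The sequence takes $b(h+1)t$ products by $A$, and the linear system takes at most $(h+1)t$ more. Since $b\ge h$, the total is at most $(1+1/h)^2\ell$, which is at most $(1+\epsilon)r+O(\log n)$ by \eqref{eq:length}. There are $O(\ell)$ applications of $P$ and of $U$, each costing $O(n\log q)$ by theorem \ref{thm:linear} and lemma \ref{lem:table}. The products $Vy_j$ cost $O(n\ell)$ in all. Lemma \ref{lem:pade} is used $O(\log n)$ times, at a total cost of $\ell\log^{O(1)}n=O(n\ell)$.

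\emph{Determinant.} Take $P=\Pi$ of order $n$, and $t=\lceil(n+s)/(hb)\rceil$. If $\rank H_t<n$, output zero. Otherwise $A$ is nonsingular, $M$ is similar to $\Pi A$, and lemma \ref{lem:pade} gives $\det A=\det\Pi\det M$. An error occurs only if $A$ is nonsingular and $\rank H_t<n$. By theorem \ref{thm:main} and lemma \ref{lem:hankel}, this has probability at most $n^32^{-k}+6\cdot2^{-s}\le n^{-c}$. The cost is counted as before.
\end{proof}

\begin{cor}\label{cor:word}
Fix $c>0$. Let $A\in\F_2^{n\times n}$ be given by a list of at most $m$ nonzero entries, where $m\ge n$. On a random access machine with words of $\Theta(\log n)$ bits, the rank of $A$ can be computed in time $O(mn/\log n)$, with failure probability at most $n^{-c}$.
\end{cor}
\begin{proof}
Store each row of $(AP)^iAV$ in $O(1)$ words. Over $\F_2$, the maps $A$ and $P$ and the method of lemma \ref{lem:table} use only additions, and the same ones for every column. Each $S_i$ therefore costs $O(m)$ word operations, and $O(n/\log n)$ terms are needed. All remaining work, including the setup, takes time $n\log^{O(1)}n$.
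\end{proof}

For fixed $q$, the leading term in part 1 of theorem \ref{thm:alg} cannot be improved beyond the factor $1+\epsilon$. Let $A=B\oplus0$ with $B$ a random matrix of order $r$, and allow $r-1$ products. We may assume that they apply $B$ to independent vectors. The answers are then independent with probability $\prod_{i=2}^r(1-q^{-i})>1/2$, and given such answers $B$ is singular with probability $1/q$. So any algorithm limited to $r-1$ products by $A$ errs with probability at least $1/(2q)$ on some matrix of rank at most $r$.

\subsection{Example Block Sizes and Comparison to Previous Work}

For the determinant algorithm the constants are explicit and small. With $b=k+s+1$, the failure probability is at most $n^32^{-k}+6\cdot2^{-s}$ over every finite field. Table \ref{tab:sizes} gives parameters that make it less than $10^{-6}$. In particular, a row shuffle and block size 128 suffice for every matrix of order up to $10^8$. By corollary \ref{cor:toeplitz}, the same parameters serve for singular matrices with $P=\Pi T$: for a given $t$ with $\ell\ge r+s$, the probability that $\rank H_t\ne r$ is below $10^{-6}$. The constants in lemma \ref{lem:code} are large, so the advantage of $C^T\Pi C$ over $\Pi T$ is asymptotic.

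\begin{table}[ht]
\centering
\caption{Block sizes giving failure probability below $10^{-6}$ over every finite field}
\label{tab:sizes}
\medskip
\begin{tabular}{|c||c|c|c|}
\hline
$n$ & $k$ & $s$ & $b$\\
\hline
$10^4$ & 61 & 24 & 86\\
$10^6$ & 81 & 24 & 106\\
$10^8$ & 101 & 24 & 126\\
\hline
\end{tabular}
\end{table}

The Toeplitz, butterfly and diagonal preconditioners of \citet{KS91} and \citet{CEKSTV02} are analyzed for fields whose size is polynomial in $n$. Starting from $\F_2$, one product over such a field amounts to $\Theta(\log n)$ products over $\F_2$. The rank then takes on the order of $r\log n$ products, where theorem \ref{thm:alg} takes $(1+\epsilon)r+O(\log n)$.

\citet{Wie86} gave sparse preconditioners that work directly over small fields. The closest predecessor of our results is that of \citet{Ebe04}, who proved that Wiedemann's sparse preconditioner leaves few nontrivial invariant factors, and derived a rank algorithm from this. \citet{Ebe14,Ebe16} continued the study of sparse preconditioners. A multiplier with on the order of $n\log n$ entries costs on the order of $n^2\log n$ operations in a computation of full length, however sparse $A$ is. As far as we know, for matrices with $O(n)$ nonzero entries over a fixed finite field, theorem \ref{thm:alg} gives the first $O(n^2)$ operation count for rank and determinant, and corollary \ref{cor:word} gives the first $o(n^2)$ time bound for the rank over $\F_2$. Because a field extension costs only logarithmic factors, a saving of this size is all that removing it can offer.

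For system solving alone, only the eigenvalue zero needs attention \citep{Ebe10}. The linear size maps of \citet{DI14} send each nonzero vector to a uniform vector, so they already control $g_0$, just as $T$ does in corollary \ref{cor:toeplitz}. The new ingredient for rank and determinant is the control of the nonzero eigenvalues. \citet{HJS18} take another route over small fields: they use a heuristic preconditioner, or none, and assess the computed invariant factors afterwards. Our bounds hold in advance for every input.

\section{Conclusion}\label{sec:conclusion}

Over every field, a random reordering of the rows leaves each nonzero eigenvalue of a matrix with $O(\log n)$ Jordan blocks, with high probability (theorem \ref{thm:main}). With $O(n)$ additions more, the same holds for all eigenvalues on the column space (theorem \ref{thm:linear}). Blocks of logarithmic size absorb this many invariant factors, so block Wiedemann needs neither a field extension nor a superlinear preconditioner to compute rank and determinant (theorem \ref{thm:alg}).

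The exact worst case is not determined here. The examples of section \ref{sec:examples} suggest asking whether $g_\lambda(\Pi A)$, for $\lambda\ne0$, is always stochastically dominated by the number of cycles of $\pi$. It would also be useful to know whether a random diagonal matrix together with a permutation lowers the bound to $O(1+\log_qn)$ over $\F_q$, which would address the factor $\log q$ in theorem \ref{thm:alg}. Finally, our preconditioners do not preserve symmetry, and a symmetric counterpart would be of interest for block Lanczos methods.

\end{document}
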